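\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\title{Feature extraction by CNNs from a block trace view}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convolutional neural networks (CNNs) assemble global features from local ones. Li, Feng and Zhou made this precise by proving that a multi-channel CNN of depth $\log_2 d$, with filter size and stride $2$, computes the inner products of a signal in $\RR^d$ with any given dictionary, while its hidden layers compute the correlations with the patches of the dictionary. We give a simpler proof. An inner product is the trace of an outer product, a trace can be found by repeatedly taking the traces of $2\times2$ blocks, and this operation is a convolutional layer. No filter has to be factorized. The proof keeps the original channel numbers and accounts for the ReLU activation exactly. The same observation handles mixed filter sizes and images.
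\end{abstract}

\section{Introduction}

Deep convolutional neural networks (DCNNs) are a standard tool for processing signals and images \cite{LeCun}. Each of their filters sees only a few neighboring entries and is shared by all positions. A basic question in their theory is therefore how they compute a linear feature $\la x,v\ra$, which involves every entry of $x$ with its own weight.

For a filter $w\in\RR^s$, a signal $x\in\RR^d$ and a stride $t$, we write
\[
(w*_tx)_i=\sum_{k=1}^s w_k\,x_{(i-1)t+k},\qquad i=1,\dots,\lceil d/t\rceil ,
\]
where entries beyond the end of a signal count as zero. The ReLU $\sigma(u)=\max\{u,0\}$, inequalities, and the addition of a scalar are all applied entrywise. We use the networks of \cite{LFZ}.

\begin{defn}\label{def}
A multi-channel DCNN of depth $J$, with filter sizes $s_j$, strides $t_j$ and channel numbers $n_j$, starts from the single channel $h_0(x)=x$ (so $n_0=1$) and has the layers
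\[
h_j(x)_\ell=\sigma\Big(\sum_{i=1}^{n_{j-1}}W^{(j)}_{\ell,i}*_{t_j}h_{j-1}(x)_i+B^{(j)}_\ell\Big),
\qquad \ell=1,\dots,n_j,\quad j=1,\dots,J,
\]
with filters $W^{(j)}_{\ell,i}\in\RR^{s_j}$ and biases $B^{(j)}_\ell\in\RR$.
\end{defn}

A 2D DCNN is defined in the same way from square filters $W\in\RR^{s\times s}$ and the convolution
\[
(W\circledast_tY)_{i,i'}=\sum_{a,b=1}^sW_{a,b}\,Y_{(i-1)t+a,\,(i'-1)t+b}.
\]

With one channel and stride one, linear features are obtained by factorizing a long filter into short ones, at a depth linear in $d$ \cite{Zhou,MSZ}. Li, Feng and Zhou \cite{LFZ} reached depth $\log_2d$ with several channels and stride two, by a factorization across scales. Their theorem also describes the hidden layers, and their construction needs only $O(md)$ parameters for $m$ features. Wang and Wu \cite{WW} obtain the same output by copying the whole input into the channels of a wider network. Section~\ref{discussion} compares both arguments with ours.

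This paper does three things. It proves the main theorem of \cite{LFZ}, with its hidden layers and channel numbers, from a single two-term identity. It applies the same idea to mixed filter sizes and to images. Lastly, it checks that the resulting networks can be used for function approximation just as in \cite{LFZ}. None of the proofs relies on a cited result.

\section{Linear feature extraction by block traces}

\subsection{The case of filter size 2}\label{size2}

Let $d=2^J$ and fix a dictionary of row vectors $v^{(1)},\dots,v^{(m)}\in\RR^d$. For $0\le j\le J$, cut the concatenation $(v^{(1)},\dots,v^{(m)})$ and the signal $x\in\RR^d$ into consecutive pieces of length $2^j$, called \emph{patches}. Let
\begin{itemize}
\item $P_j\in\RR^{(md/2^j)\times 2^j}$ have the patches of the dictionary as its rows, in order;
\item $X_j\in\RR^{2^j\times(d/2^j)}$ have the patches of $x$ as its columns, in order.
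\end{itemize}
Then $w*_{2^j}x=wX_j$ for every row vector $w\in\RR^{2^j}$, and $P_JX_J$ is the column of inner products $\la x,v^{(\ell)}\ra$.

\begin{thm}[cf.\ {\cite[Theorem 1]{LFZ}}]\label{main}
Let $J,m\ge1$, $d=2^J$, let $\Omega\subset\RR^d$ be compact, and let $v^{(1)},\dots,v^{(m)}\in\RR^d$. For $1\le j<J$, let $S_j$ be any matrix with the same row space as $P_j$, let $n_j\geq 1$ be its number of rows, and let $c_j$ be any constant such that $S_jX_j+c_j\ge0$ for all $x\in\Omega$. Let $c_J\in\RR$ be arbitrary.

Then there is a DCNN of depth $J$, with filter size $2$, stride $2$ and channel numbers $n_1,\dots,n_{J-1},m$, such that for all $x\in\Omega$
\begin{equation}\label{output}
h_J(x)_\ell=\sigma\big(\la x,v^{(\ell)}\ra+c_J\big),\qquad \ell=1,\dots,m,
\end{equation}
and, for $1\le j<J$, the channels of $h_j(x)$ are
\begin{equation}\label{hidden}
w*_{2^j}x+c_j,\qquad w\text{ a row of }S_j .
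\end{equation}
With activations and biases removed, the same filters give exactly $\la x,v^{(\ell)}\ra$ and $w*_{2^j}x$ for all $x\in\RR^d$.
\end{thm}

Suitable constants $c_j$ exist by compactness. The rows of $S_j$ form the spanning set denoted by $\mathcal S\big(\bigcup_\ell\mathcal P_{2^j}(v^{(\ell)})\big)$ in \cite{LFZ}.

\begin{remark}\label{reading}
The statement in \cite{LFZ} shows neither $\sigma$ nor the constants, because that paper omits the activation on the ground that the biases can be taken large. Under this convention its assertion is the last sentence of Theorem~\ref{main}. (Its hidden features are printed as $w*_2x$; the length of the channels requires the stride $2^j$.)

If $\sigma$ is kept, some adjustment is unavoidable, since a ReLU output cannot equal a negative number. Theorem~\ref{main} loses nothing here. Whenever the equalities without constants are possible at all, the features are nonnegative on $\Omega$, and we may take every $c_j=0$. In general, a large $c_J$ gives the inner products up to a known constant. If the last layer has no activation, as in the later paper \cite{LFZ2}, then $c_J=0$ gives them exactly.
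\end{remark}

The idea of the proof is visible for $m=1$ and $d=4$. Start from the outer product of $v$ and $x$, and twice replace each $2\times2$ block by its trace:
\[
\left(\begin{array}{cc|cc}
v_1x_1&v_1x_2&v_1x_3&v_1x_4\\
v_2x_1&v_2x_2&v_2x_3&v_2x_4\\ \hline
v_3x_1&v_3x_2&v_3x_3&v_3x_4\\
v_4x_1&v_4x_2&v_4x_3&v_4x_4
\end{array}\right)
\longmapsto
\begin{pmatrix}
v_1x_1+v_2x_2&v_1x_3+v_2x_4\\
v_3x_1+v_4x_2&v_3x_3+v_4x_4
\end{pmatrix}
\longmapsto \la x,v\ra .
\]
If rows are read as channels and columns as positions, each arrow is a convolution of size and stride $2$. The rows of the middle matrix are the patch features $(v_1,v_2)*_2x$ and $(v_3,v_4)*_2x$. The complete proof is in Appendix A, which can be read at this point.

\subsection{The case of mixed filter sizes}

Using $s\times s$ blocks gives \cite[Theorem 2]{LFZ}, understood as in Remark~\ref{reading}. In this subsection and the next, $s_1,\dots,s_J\ge2$ are integers and $p_j=s_1\cdots s_j$.

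\begin{thm}\label{mixed}
Let $d\le p_J$, let $\Omega\subset\RR^d$ be compact, and let $v^{(1)},\dots,v^{(m)}\in\RR^d$ and $c\in\RR$. There is a DCNN of depth $J$, with filter size and stride $s_j$ in layer $j$ and with $m$ output channels, such that $h_J(x)_\ell=\sigma(\la x,v^{(\ell)}\ra+c)$ for all $x\in\Omega$ and all $\ell$. With activations and biases removed, its outputs are $\la x,v^{(\ell)}\ra$.
\end{thm}

\begin{proof}
Extend $x$ and each $v^{(\ell)}$ by zeros to length $p_J$, and form $P_j$ and $X_j$ from patches of length $p_j$. For $j\ge2$, splitting an inner product into $s_j$ parts gives
\[
(P_jX_j)_{\ell,i}=\sum_{k=1}^{s_j}(P_{j-1}X_{j-1})_{(\ell-1)s_j+k,\,(i-1)s_j+k}.
\]
The right side is a multi-channel convolution $L_j$, in which the $k$th unit vector of $\RR^{s_j}$ is the filter from channel $(\ell-1)s_j+k$ to channel $\ell$, and all other filters vanish. Let $L_1$ have the rows of $P_1$ as filters. Put $g_0=x$, and for $j\ge1$ let $g_j$ consist of the first $\lceil d/p_j\rceil$ columns of $P_jX_j$. The remaining columns are zero, so $g_j=L_j(g_{j-1})$. This proves the last assertion.

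Suppose $h_{j-1}=g_{j-1}+K$ on $\Omega$ for a constant matrix $K$, as is true for $j=1$. Then $L_j(h_{j-1})=g_j+L_j(K)$. For $j<J$, large biases make this nonnegative on $\Omega$, and $h_j-g_j$ is again constant. For $j=J$ there is only one column, and we take the biases $c-L_J(K)$.
\end{proof}

\subsection{The case of images}

Images need not be vectorized. Write $\la Y,V\ra=\sum_{a,b}Y_{a,b}V_{a,b}$.

\begin{prop}\label{images}
Let $d=p_J$, let $\Omega\subset\RR^{d\times d}$ be compact, and let $V^{(1)},\dots,V^{(m)}\in\RR^{d\times d}$ and $c\in\RR$. There is a 2D DCNN of depth $J$, with filter size and stride $s_j$ in layer $j$ and with $m$ output channels, such that $h_J(Y)_\ell=\sigma(\la Y,V^{(\ell)}\ra+c)$ for all $Y\in\Omega$ and all $\ell$.
\end{prop}

\begin{proof}
Cut every $V^{(\ell)}$ into $p_j\times p_j$ tiles, and give layer $j$ one channel for each tile $U$. Put $c_J=c$. For $j<J$ choose $c_j$ so that $U\circledast_{p_j}Y+c_j\ge0$ for all these tiles and all $Y\in\Omega$. The first layer has its tiles as filters and has bias $c_1$. For $j\ge2$, a tile $U$ is an $s_j\times s_j$ array of tiles $U^{a,b}$ of the previous layer, and
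\[
U\circledast_{p_j}Y=\sum_{a,b=1}^{s_j}E^{a,b}\circledast_{s_j}\big(U^{a,b}\circledast_{p_{j-1}}Y\big),
\]
where $E^{a,b}\in\RR^{s_j\times s_j}$ has a $1$ in position $(a,b)$ and zeros elsewhere. Use these filters and the bias $c_j-s_j^2c_{j-1}$. By induction, the channel of $U$ is $\sigma(U\circledast_{p_j}Y+c_j)$. The case $j=J$ is the claim.
\end{proof}

\section{Approximation Analysis}

Let $d=2^J$ with $J\ge1$, and let $m\le d$. The approximation results of \cite{LFZ} are formulated for the class $\mathcal H(d,m,J)$ of DCNNs with filter size $2$, stride $2$ and channel numbers
\[
n_j=\min\{2^j,\ md/2^j\},\qquad j=1,\dots,J.
\]
Such a network has fewer than $5md$ parameters. Indeed, layer $j$ has $2n_{j-1}n_j\le\min\{4^j,\ md,\ (md)^2/4^{j-1}\}$ filter entries. Put $k=\lceil\log_4(md)\rceil$ and use these three bounds for $j<k$, $j=k$ and $j>k$, respectively. The total is at most $(\frac43+1+\frac43)md$, and there are fewer than $md$ biases.

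Theorem~\ref{main} produces networks in this class, and its additive constant is harmless.

\begin{cor}\label{transfer}
Let $V\in\RR^{m\times d}$, let $\Omega\subset\RR^d$ be compact, and let $\Psi:\RR^m\to\RR$ be a fully connected network. There are layers $\{h_j\}_{j=1}^J\in\mathcal H(d,m,J)$ and a network $\widetilde\Psi$, differing from $\Psi$ only in its first bias vector, such that $\widetilde\Psi(h_J(x))=\Psi(Vx)$ on $\Omega$. Hence, for every $f:\RR^m\to\RR$,
\[
\sup_{x\in\Omega}\big|f(Vx)-\widetilde\Psi(h_J(x))\big|=\sup_{y\in V\Omega}|f(y)-\Psi(y)|.
\]
\end{cor}

\begin{proof}
Take the rows of $V$ as the dictionary. The size of $P_j$ shows that its rank is at most $n_j$. Let $S_j$ consist of a basis of its row space, completed by zero rows to $n_j$ rows. For large $c_J$, Theorem~\ref{main} gives $h_J(x)=Vx+c_J$ on $\Omega$. In the first affine map $y\mapsto Ay-b$ of $\Psi$, replace $b$ by $b+c_JA(1,\dots,1)^T$.
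\end{proof}

\section{Discussion and Conclusion}\label{discussion}

The theorem, and the idea of following the dyadic patches of the dictionary through the layers, are due to Li, Feng and Zhou \cite{LFZ}. Their proof works with spanning vectors throughout. It shows that the halves of a spanning vector lie in the span at the previous scale, and expands each half there. It then rewrites the expansions as a sum of block matrix products, lifts this to block diagonal operators, and identifies the factors with convolutions. Our proof has none of these steps. It passes between scales only through the patches themselves, where the rule is one addition that does not depend on the dictionary. A spanning set is compared only with the patches of its own scale, and that comparison is the hypothesis of the theorem.

The closest other argument we know is in the proof of the universality theorem of Wang and Wu \cite[Theorem 3.1]{WW}. Their hidden layers move the numbers $\sigma(x_i)$ and $\sigma(-x_i)$ into channels, and their last layer recombines the signs and applies the weights. This yields \eqref{output}. However, those hidden layers do not depend on the dictionary, so \eqref{hidden} would require additional channels. They also have $2^{j+1}$ channels whatever $m$ is, and so the architecture has on the order of $d^2$ filter entries. The block trace argument needs neither a copy of the input nor a splitting of signs. It gives the output, the hidden features and the channel numbers in the one line \eqref{line} below.

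The ingredients are familiar. The block trace is the partial trace of matrix analysis, and its iteration is pairwise summation. Absorbing a change of coordinates into adjacent layers is routine for linear networks. Reading a strided convolution as an operation on subsampled signals is discussed in \cite{KL}. The filters $(1,0)$ and $(0,1)$ serve to select coordinates in \cite[Section 4]{WW}. Large biases are used to keep the ReLU linear in \cite{Zhou} and in \cite{LFZ}. Our contribution is the observation that the layers required by the theorem are, up to a mixing of channels, the successive partial traces of one outer product.

The proof also gives an explicit network. For $S_j=P_j$, we may take $C_j$ and $D_j$ in Appendix A to be identity matrices for all $j\ge1$. The filters of the first layer are then the consecutive pairs of dictionary entries, and the linear part of every later layer is the block trace. This network is in general wider than those in $\mathcal H(d,m,J)$, but it has at most
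\[
md+\sum_{j=2}^J\frac{2md}{2^j}=2m(d-1)
\]
nonzero filter entries. Thus the filters of a single layer can hold the whole dictionary, and fixed filters then produce its features at every scale.

\section{Appendix A}

\begin{proof}[Proof of Theorem~\ref{main}]
Write each layer as a matrix whose rows are its channels. By Definition~\ref{def}, a map $L$ is a multi-channel convolution of size and stride $2$ exactly when column $i$ of $L(Z)$ is a linear function of columns $2i-1$ and $2i$ of $Z$, the same function for all $i$. An example is the \emph{block trace}
\[
\tau(Z)_{\ell,i}=Z_{2\ell-1,\,2i-1}+Z_{2\ell,\,2i}.
\]
The inner product of two patches is the inner product of their first halves plus that of their second halves. In other words,
\begin{equation}\label{key}
P_jX_j=\tau(P_{j-1}X_{j-1}),\qquad j=1,\dots,J.
\end{equation}

\emph{Filters.} Put $S_0=(1)$ and $S_J=P_J$. For $j\ge1$ the row spaces of $S_j$ and $P_j$ agree, so $S_j=C_jP_j$ and $P_j=D_jS_j$ for some matrices $C_j,D_j$. Also $P_0=D_0S_0$ with $D_0=P_0$. Left multiplication acts on each column separately, so $L_j(Z)=C_j\,\tau(D_{j-1}Z)$ is again a convolution of size and stride $2$. By \eqref{key},
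\begin{equation}\label{line}
L_j(S_{j-1}X_{j-1})=C_j\,\tau(P_{j-1}X_{j-1})=C_jP_jX_j=S_jX_j .
\end{equation}
Here $S_0X_0=x$, the rows of $S_jX_j$ are the signals $w*_{2^j}x$ for the rows $w$ of $S_j$, and the entries of $S_JX_J$ are the numbers $\la x,v^{(\ell)}\ra$. This proves the last assertion of the theorem.

\emph{Biases.} Put $c_0=0$, and let $\one$ denote an all-ones matrix of the appropriate size. The matrix $c_j\one-L_j(c_{j-1}\one)$ has identical columns, so it is an admissible bias for layer $j$. With this bias, \eqref{line} shows that
\[
h_{j-1}(x)=S_{j-1}X_{j-1}+c_{j-1}\quad\Longrightarrow\quad h_j(x)=\sigma(S_jX_j+c_j).
\]
The left side holds for $j=1$. For $j<J$ and $x\in\Omega$, the choice of $c_j$ lets us drop $\sigma$ on the right. Induction gives \eqref{hidden} and \eqref{output}.
\end{proof}

\end{document}
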